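# Cross-Fitted Surrogates In Bayesian Inverse Problems, With Optimal Dimension-Free Error Bounds For Self-Generated Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate for an expensive forward model should be accurate where the posterior has mass, so it is natural to train it there. We show that in high dimension this rule can fail even when the exact posterior is available for training. The weighted error of the surrogate may tend to zero while the approximate posterior becomes singular to the true one. The cause is that the data are used twice, and cross-fitting removes it. We then construct a derivative-free ensemble method that generates its own training points. Its expected Kullback–Leibler error is at most a constant times a locally weighted mean square error of the best affine surrogate. The constant depends on neither the dimension $d$ nor the noise level, and the number of model runs is nearly linear in $d$. The result covers every log-concave prior under a tangential cone condition, and every strongly monotone Lipschitz model under an isotropic Gaussian prior. No method that uses polynomially many model runs can improve the bound by more than a constant factor.

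## 1 Introduction

When each run of a forward model is expensive, Bayesian inversion is usually carried out with a surrogate. The posterior often occupies a small part of the parameter space, and a surrogate trained on the prior spends most of its runs elsewhere. The calibrate-emulate-sample method [6] therefore locates the posterior with an ensemble Kalman method and trains on the points found. Many related strategies are reviewed in [19].

Helin, Stuart, Teckentrup and Zygalakis [13] set out to justify this practice. They bound the error in the posterior by the error of the surrogate in the $L^2$-norm weighted by the true posterior. Two questions remain. The constant in their bound involves the inverse of the model evidence, so it deteriorates as the data become more numerous or more precise. Can it be made absolute? The recommended design also depends on the posterior that is to be computed, a circularity which they point out. Can such a design be generated, with a guarantee, from a small ensemble?

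For the usual surrogate posterior the answer to the first question is no. We show that both answers are yes once the data are split into two noisier copies, each assimilated with a surrogate trained from the other. The basic inequality holds for arbitrary surrogates, including Gaussian process means. The complete method uses affine surrogates, as ensemble Kalman methods do, and is optimal in a minimax sense among all methods of polynomial cost. The guarantees are averages over data generated by the model, and the complete method needs a structural assumption on the forward map. We do not treat arbitrary data or arbitrary nonlinear models.

Section 2 describes the problem, the failure of training on the posterior (Theorem 1), and the error bounds for cross-fitting (Theorems 2 and 3). Section 3 constructs the design and contains the main result, Theorem 4. Section 4 gives the matching lower bound, Theorem 5. All proofs are in the appendix.

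## 2 Surrogate Posteriors and Their Error

Subsection 2.1 fixes the setting and the error measure, and subsection 2.2 gives examples. Subsection 2.3 shows what goes wrong with the usual surrogate posterior. Subsection 2.4 introduces cross-fitting.

### 2.1 Bayesian Inverse Problems

After whitening the noise, the data are
$$y=\mathcal G(u)+\eta\in\mathbb R^{d_y},\qquad u\sim\mu_0,\quad \eta\sim N(0,I),$$
with $u\in U$ and $\eta$ independent. The posterior is $\mu^y(du)\propto e^{-|y-\mathcal G(u)|^2/2}\mu_0(du)$. The map $\mathcal G$ is fixed and is accessed through point evaluations, which we call runs.

The expectation $\mathbb E$ is over $u$, $\eta$ and the randomness of the method. We write $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, and $\mathbb V_\nu[f]=\mathbb E_\nu|f-\mathbb E_\nu f|^2$. Errors are measured by the Kullback–Leibler divergence. It controls the Hellinger distance of [13], since $d_{\rm Hell}^2\le\frac12\mathrm{KL}$.

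**Assumption 1.** *$U$ is a $d$-dimensional subspace of $\mathbb R^{d_y}$, and one of the following holds.*

**(W)** *The prior has a log-concave density on $U$, and $u\mapsto\mathcal G(u)-u$ is $\frac1{10}$-Lipschitz.*

**(M)** *The prior is $N(0,\tau^2I)$ for some $\tau>0$. The map $\mathcal G$ is $\kappa$-Lipschitz for a known $\kappa\ge1$, and $\langle\mathcal G(u)-\mathcal G(u'),u-u'\rangle\ge|u-u'|^2$ for all $u,u'\in U$.*

Both conditions are unchanged when $u$ and $y$ are divided by the same number, so they do not restrict the noise level.

Let $\mathcal L$ be the closed convex set of affine maps $\ell(u)=Au+b$ that satisfy the condition imposed on $\mathcal G$. For $w\in U$ and $s>0$, put
$$\nu_{s,w}(du)\propto e^{-|w-u|^2/(2s^2)}\mu_0(du),\qquad \nu_{\infty,w}=\mu_0 .$$
This is the posterior of the linear reference problem $w=u+s\xi$, where $\xi$ is standard Gaussian on $U$. With $w$ generated in this way, define
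$$\rho(s)=\mathbb E\min_{\ell\in\mathcal L}\|\mathcal G-\ell\|^2_{L^2(\nu_{s,w})},\qquad \rho_*=\sup_{1\le s<\infty}s^{-4}\rho(s). \tag{1}$$
Thus $\rho_*$ measures the nonlinearity of $\mathcal G$ on the scale of the posterior. It can be small when $\mathcal G$ is far from every single affine map.

**Proposition 1.** *Suppose Assumption 1 holds.*

*(i) We have $\rho_*\le\min\{\mathbb V_{\mu_0}[\nabla\mathcal G],\ \mathbb E_{\mu_0}|\nabla^2\mathcal G|^2\}$. The second term is read as $\infty$ if $\mathcal G$ has no weak second derivative.*

*(ii) If $\mu_0$ is Gaussian, then $\rho_*=\rho(1)$. Under (M), also $\rho(\infty)\le(1+\tau^2)^2\rho(1)$.*

### 2.2 Examples of Admissible Forward Models

**Example 1** (*Ill-posed problems*). Consider a problem on $\mathbb R^{d_u}$ with noise covariance $\Gamma$ and a log-concave prior density. Suppose a known matrix $H$ satisfies
$$|\Gamma^{-1/2}(\mathcal G(u)-\mathcal G(u')-H(u-u'))|\le\tfrac1{10}|\Gamma^{-1/2}H(u-u')|. \tag{2}$$
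This is a tangential cone condition of the kind used in iterative regularization [11]. It implies that $\mathcal G$ depends on $u$ only through $\Gamma^{-1/2}Hu$. Taking this vector as the unknown gives (W) with $d=\operatorname{rank}H$, and leaves all divergences below unchanged. No condition is placed on the singular values of $H$.

**Example 2** (*A nonsmooth source problem*). Consider $-\Delta p+\max(p,0)=u$ on the unit square with zero boundary values [5]. Discretize by the five-point stencil, and observe $\mathcal G(u)=p$ in white noise. The inverse $H$ of the discrete Laplacian has operator norm at most $1/16$, and $p=Hu-H\max(p,0)$. Hence (2) holds with constant $1/15$, on every mesh and at every noise level.

**Example 3** (*Strong nonlinearity*). Let $\mathcal G(u)=u+W^T\varphi(Wu)$, where $W$ is any matrix and $\varphi$ is a nondecreasing Lipschitz function applied to each entry. Then $\mathcal G$ satisfies the condition in (M).

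### 2.3 Surrogates Trained on the Posterior

The usual approximation substitutes one surrogate $\ell$ into the likelihood, giving $\mu^y_\ell(du)\propto e^{-|y-\ell(u)|^2/2}\mu_0(du)$. The next result allows unlimited training data from the exact posterior.

**Theorem 1** (Failure of training on the posterior). *Let $U=\mathbb R^d$, $d_y=d$ and $\mu_0=N(0,I)$. Let $\delta_d\to0$ and $\delta_d\sqrt d\to\infty$ as $d\to\infty$. For large $d$ there are maps $\mathcal G$ satisfying (W), with $\rho_*\le4\delta_d^2$, whose least-squares affine fit $\ell$ in $L^2(\mu^y)$ satisfies*
$$\|\mathcal G-\ell\|_{L^2(\mu^y)}\le2\delta_d,\qquad d_{\rm Hell}(\mu^y,\mu^y_\ell)\to1\quad\text{in probability}.$$
*Moreover, let $\gamma$ be any Gaussian measure with $\gamma=\mu^y_{\ell'}$, where $\ell'$ is the least-squares affine fit in $L^2(\gamma)$. Then $d_{\rm Hell}(\mu^y,\gamma)$ does not tend to zero in probability.*

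The constant in a bound of the form $d_{\rm Hell}\le C\|\mathcal G-\ell\|_{L^2(\mu^y)}$ must therefore grow at least like $\sqrt d$. The second claim concerns the fixed points of iterated statistical linearization [10].

The failure arises because the fitted slope is correlated with the observational noise. Related biases appear in the incidental parameter problem [18] and in the mean shift of the Laplace approximation [14].

### 2.4 Error in the Cross-Fitted Posterior Distribution

Draw $\zeta\sim N(0,I)$ and put $y_\pm=y\pm\zeta$. Given $u$, these are independent observations of $\mathcal G(u)$ with noise covariance $2I$. Together they give the posterior $\mu^y$. This splitting is known as data fission [16].

We call two surrogates $\mathcal G_\pm$ *cross-fitted* if $\mathcal G_+$ is computed from $y_-$ and $\mathcal G_-$ is computed from $y_+$. Both may use runs of $\mathcal G$, and randomness independent of $(u,y_+,y_-)$. The term and the idea come from semiparametric estimation [4]. Define
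$$\hat\mu(du)\propto\exp\Big(-\tfrac14|y_+-\mathcal G_+(u)|^2-\tfrac14|y_--\mathcal G_-(u)|^2\Big)\mu_0(du). \tag{3}$$
If $\mathcal G_+=\mathcal G_-$, this is the usual approximation. Let $\mu^{y_\pm}$ denote the exact posterior given $y_\pm$ alone.

**Theorem 2** (General surrogates). *For any prior, any measurable forward map and any cross-fitted surrogates,*
$$\mathbb E\,\mathrm{KL}(\mu^y\|\hat\mu)\le\sum_\pm\mathbb E\log\int_U\exp\big(\tfrac12|\mathcal G-\mathcal G_\pm|^2\big)\,d\mu^{y_\mp}.$$

Neither the evidence nor the dimension appears. For affine surrogates, the exponential moment can be replaced by the $L^2(\mu^y)$-error considered in [13].

**Theorem 3** (Affine surrogates). *Suppose Assumption 1 holds and $\mathcal G_\pm\in\mathcal L$ are cross-fitted. Then*
$$\mathbb E\,\mathrm{KL}(\mu^y\|\hat\mu)\le C_{\rm Thm3}\Big(6\sum_\pm\mathbb E\|\mathcal G-\mathcal G_\pm\|^2_{L^2(\mu^y)}+9\rho(1)\Big),$$
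*where $C_{\rm Thm3}=1$ under (W) and $C_{\rm Thm3}=16\kappa^2$ under (M).*

## 3 Regression Without Knowledge of the Posterior

It remains to compute, from one copy of the data, a surrogate that is accurate under the unknown posterior. Subsection 3.1 describes the regression for a given design measure, and subsection 3.2 chooses the design measures. Subsection 3.3 states the resulting error bound.

### 3.1 Set-up

Let $\nu$ have mean $m$ and covariance $\Sigma$, and consider the affine kernel $\mathsf k(u,u')=1+(u-m)^T\Sigma^{-1}(u'-m)$. The procedure $\mathrm{Fit}(\nu)$ starts from $\ell(u)=\mathcal G(m)+u-m$ and repeats the following two steps $J$ times.

1. Draw $n=25(d+1)$ independent points $u^i$ from $\mathsf k(u,u)\nu(du)/(d+1)$.
2. Replace $\ell$ by the $L^2(\nu)$-projection onto $\mathcal L$ of
$$\ell+\frac1{25}\sum_{i=1}^n\frac{\mathsf k(\cdot,u^i)}{\mathsf k(u^i,u^i)}\big(\mathcal G(u^i)-\ell(u^i)\big). \tag{4}$$

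The sampling density and the iteration on residuals are standard [7, 20].

### 3.2 Choice of Design Measures

The idea is to convert the nonlinear data into a synthetic linear observation $w=u+e+s\xi$. Its noise $s\xi$ is exactly isotropic Gaussian, and its bias $e$ is small. A surrogate trained on $\nu_{s,w}$ then yields a new observation with a smaller bias.

We describe the computation of $\mathcal G_+$ from $y_-$. The computation of $\mathcal G_-$ is symmetric and uses independent randomness.

Put $v_k=2k(k+1)$ for $k\le J$ and $v_{J+1}=2(J+1)$, so that $\sum_kv_k^{-1}=\frac12$. Draw independent $\zeta_k\sim N(0,v_kI)$ and set
$$y_k=y_-+\zeta_k-\bar\zeta,\qquad\bar\zeta=2\sum_{j=1}^{J+1}\zeta_j/v_j .$$
The vector $\bar\zeta$ has law $N(0,2I)$ and is independent of the differences $\zeta_k-\bar\zeta$. Hence, given $u$, the $y_k$ are independent with laws $N(\mathcal G(u),v_kI)$.

Start with $s_{J+1}=\infty$, $\nu_{J+1}=\mu_0$ and $\ell_{J+1}=\mathrm{Fit}(\mu_0)$. For $k=J,\dots,1$, write $\ell_{k+1}(u)=Au+b$, compute $s_k$ and $w_k$ as below, and set
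$$\nu_k=\nu_{s_k,w_k},\qquad \ell_k=\mathrm{Fit}(\nu_k).$$
The output is $\mathcal G_+=\ell_1$.

*Under (W).* Let $A^\dagger=(A^TA)^{-1}A^T$ and $s_k^2=2v_k$. Draw
$$w_k\sim N\big(A^\dagger(y_k-b),\ s_k^2I-v_kA^\dagger A^{\dagger T}\big). \tag{5}$$
The covariance is positive because $\|A^\dagger\|_{\rm op}\le10/9$.

*Under (M).* Let $K=64\kappa$. If $K^2v_k>\tau^2$, put $s_k=\infty$, so that no $w_k$ is needed. Otherwise put $s_k^2=K^2v_k$, and let $\Pi$ be the orthogonal projection onto $U$.

1. Draw $y'\in U$ from $N\big(\Pi y_k,\ v_k((\Pi A)(\Pi A)^T-I)\big)$. This is possible because the singular values of $\Pi A$ are at least one.
2. Write $\nu_{k+1}=N(m,c^2I)$, and put $\tilde c^{-2}=c^{-2}+v_k^{-1}$ and $\lambda=\tilde c^2/v_k\in(0,1)$. Draw a standard Gaussian $\zeta'$ on $U$ and define
$$q(x)=\lambda x+(1-\lambda)m+\tilde c\zeta',\qquad\Theta(x)=\Pi\big[\mathcal G(q(x))+A(x-q(x))\big].$$
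3. Starting from $x=0$, perform $\lceil2\kappa^2J\rceil$ updates $x\leftarrow x-\kappa^{-2}(\Theta(x)-y')$.
4. Draw $w_k\sim N(x,(s_k^2-v_k)I)$.

### 3.3 Error in the Resulting Posterior Distribution

Let $T=\mathbb V_{\mu_0}[u]$ be the trace of the prior covariance.

**Theorem 4** (Dimension-free accuracy). *Suppose Assumption 1 holds, and let $J\ge1$. The method above uses at most $C_{\rm Thm4}\,dJ^2$ runs of $\mathcal G$, and the approximation (3) satisfies*
$$\mathbb E\,\mathrm{KL}(\mu^y\|\hat\mu)\le C_{\rm Thm4}\big(\rho_*+4^{-J}(d+T)\big).$$
*Under (W), $C_{\rm Thm4}$ is an absolute constant. Under (M), it depends only on $\kappa$, and does so polynomially.*

**Corollary 1** (Uniformity in the noise level). *Suppose Assumption 1 holds, but the noise has covariance $\sigma^2I$. For every $\sigma,\varepsilon>0$, the method applied to the rescaled problem achieves*
$$\mathbb E\,\mathrm{KL}(\mu^y\|\hat\mu)\le C_{\rm Thm4}\Big(\min\big\{\mathbb V_{\mu_0}[\nabla\mathcal G],\ \sigma^2\,\mathbb E_{\mu_0}|\nabla^2\mathcal G|^2\big\}+\varepsilon\Big)$$
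*with $J=\lceil\log_4(2+(d+T/\sigma^2)/\varepsilon)\rceil$. For fixed $\mathcal G$ and $\mu_0$, the left-hand side tends to zero as $\sigma,\varepsilon\to0$, even if $\mathcal G$ is only Lipschitz.*

The measure $\hat\mu$ is strongly log-concave, although $\mu^y$ need not be log-concave. For a Gaussian prior, $\hat\mu$ is an explicit Gaussian. Theorem 4 is then also a dimension-free Gaussian approximation theorem for nonlinear, nonsmooth inverse problems.

**Remark 1** (*Cost*). Only runs of $\mathcal G$ are counted. Convex projections, and sampling and integration under known measures, are treated as exact. The constants, including the threshold $1/10$, have not been optimized. ∎

We close this section by comparing with earlier work.

- Accuracy results for Kalman-type filters [2, 9] give a small error when the model is close to an affine one. They treat dynamical problems, which we do not. Theorem 4 gives a small error when the model is nearly affine on the scale of the posterior, in mean square.
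- Bounds for the Laplace approximation [12, 14] hold for each fixed data set. They require at least three derivatives of the log-likelihood and depend explicitly on the dimension.
- Rates for adaptive Gaussian process designs have been obtained by adding global random exploration [15], or by assuming that the log-posterior is drawn from the Gaussian process [17].
- Data-averaged Kullback–Leibler bounds for approximations that do not depend on the data appear in [8].
- For linear models, Xun, Gupta and Price [21] use a sequence of noisier data sets. They also add noise to a rough estimate so that it can be treated as a Gaussian observation. Our synthetic observations use the same device. Here the added noise completes the existing noise to an isotropic Gaussian, so the inflation does not grow with $d$.

This inflation is consistent with the suggestion in [13] to oversample the tails of the posterior. Under (M), it is what makes the bias contract.

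## 4 Optimality Among All Surrogates

One might hope to remove the term $\rho_*$ by using a richer surrogate, such as a Gaussian process with a nonlinear kernel. In high dimension this is not possible in general.

**Theorem 5** (Lower bound). *There is an absolute constant $c>0$ with the following property. Let $\varrho>0$, $d\ge(1+\varrho)/c$, $U=\mathbb R^d$, $d_y=d$ and $\mu_0=N(0,I)$. Consider any randomized method that sees $y$, makes*
$$N\le c\exp\big(c\,(d/(1+\varrho))^{1/3}\big)$$
*adaptively chosen runs, and returns a probability measure $\tilde\mu$. Then some $\mathcal G$ satisfying (W) has $\rho_*\le\varrho$ and $\mathbb E\,\mathrm{KL}(\mu^y\|\tilde\mu)\ge c\varrho$.*

For this prior, Theorems 4 and 5 determine the minimax error over the models satisfying (W) with $\rho_*\le\varrho$. It is of order $\varrho$ for every budget between $Cd\log^2(2+d/\varrho)$ and the threshold in Theorem 5.

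## References

1. D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.
2. E. Calvello, P. Monmarché, A. M. Stuart and U. Vaes, *Accuracy of the ensemble Kalman filter in the near-linear setting*, arXiv:2409.09800.
3. Y. Chen, S. Chewi, A. Salim and A. Wibisono, *Improved analysis for a proximal algorithm for sampling*, COLT, 2022.
4. V. Chernozhukov et al., *Double/debiased machine learning for treatment and structural parameters*, Econom. J., 21 (2018).
5. C. Clason and V. H. Nhu, *Bouligand–Landweber iteration for a non-smooth ill-posed problem*, Numer. Math., 142 (2019).
6. E. Cleary, A. Garbuno-Inigo, S. Lan, T. Schneider and A. M. Stuart, *Calibrate, emulate, sample*, J. Comput. Phys., 424 (2021).
7. A. Cohen and G. Migliorati, *Optimal weighted least-squares methods*, SMAI J. Comput. Math., 3 (2017).
8. T. Cui and O. Zahm, *Data-free likelihood-informed dimension reduction of Bayesian inverse problems*, Inverse Problems, 37 (2021).
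9. P. Del Moral and M. Gerber, *A perturbation theory for Feynman-Kac models and their particle interpretations*, arXiv:2610.21587.
10. Á. F. García-Fernández, L. Svensson, M. R. Morelande and S. Särkkä, *Posterior linearization filter: principles and implementation using sigma points*, IEEE Trans. Signal Process., 63 (2015).
11. M. Hanke, A. Neubauer and O. Scherzer, *A convergence analysis of the Landweber iteration for nonlinear ill-posed problems*, Numer. Math., 72 (1995).
12. T. Helin and R. Kretschmann, *Non-asymptotic error estimates for the Laplace approximation in Bayesian inverse problems*, Numer. Math., 150 (2022).
13. T. Helin, A. M. Stuart, A. L. Teckentrup and K. C. Zygalakis, *Introduction to Gaussian process regression in Bayesian inverse problems, with new results on experimental design for weighted error measures*, arXiv:2302.04518.
14. A. Katsevich, *The Laplace approximation accuracy in high dimensions: a refined analysis and new skew adjustment*, arXiv:2306.07262.
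15. H. Kim and D. Sanz-Alonso, *Enhancing Gaussian process surrogates for optimization and posterior approximation via random exploration*, arXiv:2401.17037.
16. J. Leiner, B. Duan, L. Wasserman and A. Ramdas, *Data fission: splitting a single data point*, J. Amer. Statist. Assoc., 120 (2025).
17. D. Li, *Robust surrogate-based Bayesian inference via sampling-based adaptive active learning (SALE)*, arXiv:2608.00841.
18. J. Neyman and E. L. Scott, *Consistent estimates based on partially consistent observations*, Econometrica, 16 (1948).
19. A. G. Roberts, M. C. Dietze and J. H. Huggins, *Surrogate-based Bayesian inference: uncertainty quantification and active learning*, arXiv:2603.13646.
20. G. W. Wasilkowski and H. Woźniakowski, *The power of standard information for multivariate approximation in the randomized setting*, Math. Comp., 76 (2007).
21. Z. Xun, S. Gupta and E. Price, *Posterior sampling by combining diffusion models with annealed Langevin dynamics*, NeurIPS, 2025; arXiv:2510.26324.

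## Appendix: Proofs of Results

For a random vector $X$, write $\|X\|_{\mathbb P}=(\mathbb E|X|^2)^{1/2}$. Put $L=1/5$ under (W) and $L=2\kappa$ under (M). The difference of any two maps in $\mathcal L\cup\{\mathcal G\}$ is $L$-Lipschitz. Every slope in $\mathcal L$ satisfies $|Av|\ge0.9|v|$.

We use the following known facts. Let $\gamma$ have density $e^{-V}$, where $V(u)-|u|^2/(2s^2)$ is convex and may take the value $+\infty$. The Poincaré, Talagrand and logarithmic Sobolev inequalities [1] state that
$$\mathbb V_\gamma[f]\le s^2\mathbb E_\gamma|\nabla f|^2,\qquad W_2^2(\pi,\gamma)\le2s^2\mathrm{KL}(\pi\|\gamma)\le s^4\,\mathbb E_\pi\Big|\nabla\log\frac{d\pi}{d\gamma}\Big|^2, \tag{A.1}$$
where $W_2$ is the quadratic Wasserstein distance. The last inequality implies contraction under Gaussian convolution, which is the forward step in the analysis of [3]:
$$\mathrm{KL}\big(\pi*N(0,t^2I)\,\|\,\gamma*N(0,t^2I)\big)\le\frac{s^2}{s^2+t^2}\mathrm{KL}(\pi\|\gamma). \tag{A.2}$$
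Finally, for $L$-Lipschitz $f$ and any two measures with finite second moments, coupling gives
$$\|f\|_{L^2(\pi)}\le\|f\|_{L^2(\pi')}+L\,W_2(\pi,\pi'). \tag{A.3}$$

**Proof (of Proposition 1).** (i) By convexity, $\mathbb E_\nu\nabla\mathcal G$ is an admissible slope. Applying the Poincaré inequality for $\nu=\nu_{s,w}$ to $\mathcal G(u)-(\mathbb E_\nu\nabla\mathcal G)u$ gives
$$\rho(s)\le s^2\,\mathbb E\,\mathbb V_{\nu_{s,w}}[\nabla\mathcal G]. \tag{A.4}$$
The measures $\nu_{s,w}$ average to $\mu_0$, so the expected variance is at most $\mathbb V_{\mu_0}[\nabla\mathcal G]$. By the Poincaré inequality again, it is also at most $s^2\mathbb E_{\mu_0}|\nabla^2\mathcal G|^2$.

(ii) For Gaussian $\nu$, the unconstrained least-squares slope is $\mathbb E_\nu\nabla\mathcal G$. The constraint in (1) is therefore inactive.

Diagonalize the prior covariance, with eigenvalues $c_i$. The $i$th standardized coordinate of $u$ equals $\sqrt{1-p_i}X_i+\sqrt{p_i}Z_i$, where $p_i=p_i(s)=s^2/(s^2+c_i)$. Here $X$ and $Z$ are independent standard Gaussians, and $X$ is the standardized observation $w$. The orthonormal Hermite polynomials satisfy
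$$H_n(\sqrt{1-p}X+\sqrt pZ)=\sum_{j=0}^n\Big(\tbinom nj p^j(1-p)^{n-j}\Big)^{1/2}H_{n-j}(X)H_j(Z).$$
Expand $\mathcal G=\sum_\alpha g_\alpha H_\alpha$. The residual of the affine fit consists of the terms of degree at least two in $Z$. Thus
$$\rho(s)=\sum_\alpha|g_\alpha|^2\,\mathbb P[B_\alpha(s)\ge2],$$
where $B_\alpha(s)$ is a sum of independent $\mathrm{Bin}(\alpha_i,p_i(s))$ variables.

For $s\ge1$, we obtain $B_\alpha(1)$ from $B_\alpha(s)$ by keeping each success independently with probability $p_i(1)/p_i(s)\ge s^{-2}$. Two given successes are both kept with probability at least $s^{-4}$, so $\rho(1)\ge s^{-4}\rho(s)$. Under (M) with $s=\infty$, each success is kept with probability $(1+\tau^2)^{-1}$. ∎

**Proof (of Theorem 1).** Write $u=(a,v)$ and $y=(y_a,y_v)$ in $\mathbb R\times\mathbb R^{d-1}$, and put $\delta=\delta_d$. Let $\chi$ be the nearest-point projection onto the ball of radius $2\sqrt d$. Set
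$$\mathcal G(u)=u+\delta\phi(u),\qquad\phi(u)=\big(0,\ \sin(a)\chi(v)/\sqrt d\big).$$
Then $|\phi|\le2$ and $\phi$ is 3-Lipschitz. So (W) holds for large $d$. Comparison with the identity map gives the bounds on $\rho_*$ and on the fitting error.

Let $\gamma^y=N(y/2,I/2)$ be the posterior for $\delta=0$. By the chain rule, $\mathbb E\,\mathrm{KL}(\mu^y\|\gamma^y)$ is at most the divergence between the two joint laws of $(u,y)$, which is at most $2\delta^2$.

Consider any measures $\nu$ with $\mathrm{KL}(\nu\|\gamma^y)\to0$ in probability. The fit in $L^2(\nu)$ is
$$\ell(u)=u+\delta\big(\mathbb E_\nu\phi+B(u-\mathbb E_\nu u)\big),\qquad B=\mathrm{Cov}_\nu(\phi,u)\,\mathrm{Cov}_\nu(u)^{-1}.$$
By (A.1), $W_2(\nu,\gamma^y)=o_{\mathbb P}(1)$. The components of $u$ and $\phi$ in any unit direction are 3-Lipschitz, and so have bounded variance under $\gamma^y$. Hence $|\mathbb E_\nu u-y/2|=o_{\mathbb P}(1)$, and both covariance matrices are within $o_{\mathbb P}(1)$ of their values under $\gamma^y$ in operator norm.

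Gaussian integration by parts gives $\|B-\mathbb E_{\gamma^y}\nabla\phi\|_{\rm op}=o_{\mathbb P}(1)$. Since $|y_v|^2/d\to2$, we have $\mathbb E_{\gamma^y}|v-\chi(v)|=o_{\mathbb P}(\sqrt d)$. The first column of $B$ is therefore
$$\big(0,\ e^{-1/4}\cos(y_a/2)\,y_v/(2\sqrt d)\big)+o_{\mathbb P}(1).$$

The Gaussian $\mu^y_\ell$ has precision $2I+O_{\mathbb P}(\delta)$ in operator norm. The gradient of its log-density at $y/2$ is $\delta B^Ty/2+O_{\mathbb P}(\delta)$, with first coordinate
$$\delta\sqrt d\,\big(\tfrac12e^{-1/4}\cos(y_a/2)+o_{\mathbb P}(1)\big).$$
Since $y_a\sim N(0,2)$, this diverges in absolute value, in probability. The means of $\mu^y_\ell$ and $\gamma^y$ thus separate while their covariances stay bounded, and $d_{\rm Hell}(\mu^y_\ell,\gamma^y)\to1$. Taking $\nu=\mu^y$ proves the first claim.

For the second claim, suppose $d_{\rm Hell}(\mu^y,\gamma)\to0$ in probability. Then $d_{\rm Hell}(\gamma,\gamma^y)\to0$. By the explicit formulas for Gaussian measures, this implies $\mathrm{KL}(\gamma\|\gamma^y)\to0$. Taking $\nu=\gamma$ gives $d_{\rm Hell}(\gamma,\gamma^y)\to1$, a contradiction. ∎

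**Proof (of Theorem 2).** Condition on the auxiliary randomness of the surrogates. Put $r_\pm=\mathcal G-\mathcal G_\pm$, and assume that the right-hand side is finite. Let
$$h_\pm=\tfrac14\big(|y_\pm-\mathcal G|^2-|y_\pm-\mathcal G_\pm|^2\big)=-\tfrac14|r_\pm|^2-\tfrac12\langle y_\pm-\mathcal G,r_\pm\rangle,$$
so that $\hat\mu\propto e^{h_++h_-}\mu^y$. The noise $y_\pm-\mathcal G(u)$ has law $N(0,2I)$ and is independent of $(u,y_\mp)$, which determines $r_\pm(u)$. Therefore
$$\mathbb E\,\mathrm{KL}(\mu^y\|\hat\mu)=\tfrac14\sum_\pm\|r_\pm(u)\|_{\mathbb P}^2+\mathbb E\log\int e^{h_++h_-}d\mu^y, \tag{A.5}$$
and $\mathbb E[e^{2h_\pm(u)}\mid u,y_\mp]=e^{|r_\pm(u)|^2/2}$.

By the Cauchy–Schwarz inequality, and Jensen's inequality conditional on $y_\mp$, the last term in (A.5) is at most
$$\tfrac12\sum_\pm\mathbb E\log\int e^{2h_\pm}d\mu^y\le\tfrac12\sum_\pm\mathbb E\log\int e^{|r_\pm|^2/2}d\mu^{y_\mp}.$$
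Jensen's inequality bounds the first term in (A.5) by the same final quantity. ∎

**Proof (of Theorem 3).** Condition again on the auxiliary randomness. Put $\epsilon_\pm^2=\mathbb E\|\mathcal G-\mathcal G_\pm\|^2_{L^2(\mu^y)}=\|r_\pm(u)\|^2_{\mathbb P}$, which we may assume finite. Write $\rho=\rho(1)$.

*Step 1: adding a linear observation.* Let $t=\min\{1,1/(2L)\}$ and $w=u+t\xi$, with $\xi$ independent of everything else. Let $\gamma$ and $\hat\gamma$ be the Bayesian updates of $\mu^y$ and $\hat\mu$ by the observation $w$. The chain rule gives
$$\mathrm{KL}(\mu^y\|\hat\mu)=\mathrm{KL}\big(\mu^y*N(0,t^2I)\,\|\,\hat\mu*N(0,t^2I)\big)+\mathbb E[\mathrm{KL}(\gamma\|\hat\gamma)\mid y_+,y_-].$$
The left-hand side is finite, because the log-density ratio grows at most quadratically. Inequality (A.2) applies to $\hat\mu$ with $s=10/9$. Hence
$$\mathbb E\,\mathrm{KL}(\mu^y\|\hat\mu)\le3t^{-2}\,\mathbb E\,\mathrm{KL}(\gamma\|\hat\gamma). \tag{A.6}$$

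*Step 2: two comparison models.* Let $\nu=\nu_{t,w}$. For maps $f,g$, put
$$\Lambda_{f,g}=(4\pi)^{-d_y}e^{-|y_+-f|^2/4-|y_--g|^2/4},\qquad Z_{f,g}=\int\Lambda_{f,g}\,d\nu,\qquad\gamma_{f,g}=\Lambda_{f,g}\,\nu/Z_{f,g}.$$
The pair $(\mathcal G,\mathcal G)$ gives $\gamma$, and its normalizing constant $Z$ is the density of $(y_+,y_-)$ given $w$. The pair $(\mathcal G_+,\mathcal G_-)$ gives $\hat\Lambda$, $\hat Z$ and $\hat\gamma$.

If $f$ is determined by $(w,y_-)$ and $g$ by $(w,y_+)$, the calculation leading to (A.5) gives
$$\mathbb E\,\mathrm{KL}(\gamma\|\gamma_{f,g})=\tfrac14\|(\mathcal G-f)(u)\|^2_{\mathbb P}+\tfrac14\|(\mathcal G-g)(u)\|^2_{\mathbb P}+\mathbb E\log(Z_{f,g}/Z). \tag{A.7}$$

Let $\ell\in\mathcal L$ be the best fit in $L^2(\nu)$. A noisier observation can be simulated from $w$, so $\|(\mathcal G-\ell)(u)\|^2_{\mathbb P}=\rho(t)\le\rho$. Put $\Delta_\pm=\mathcal G_\pm-\ell$. Let $\Lambda_+,Z_+,\gamma_+$ belong to the pair $(\ell+2\Delta_+,\ell)$, and let $\Lambda_-,Z_-,\gamma_-$ belong to $(\ell,\ell+2\Delta_-)$.

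Integrating first in $y_\pm$ and then in $y_\mp$ shows that $Z_\pm$ is a probability density in $(y_+,y_-)$. Thus $\mathbb E\log(Z_\pm/Z)\le0$, and (A.7) yields
$$\mathbb E\,\mathrm{KL}(\gamma\|\gamma_\pm)\le\tfrac14\big((2\epsilon_\pm+\sqrt\rho)^2+\rho\big)\le\tfrac32\epsilon_\pm^2+\rho. \tag{A.8}$$

*Step 3: the normalizing constant.* The parallelogram identity gives $\log\hat\Lambda=\sum_\pm(\frac12\log\Lambda_\pm+\frac14|\Delta_\pm|^2)$. Integrating against $\hat\gamma$, we obtain
$$\log\hat Z=\sum_\pm\Big(\tfrac12\log Z_\pm-\tfrac12\mathrm{KL}(\hat\gamma\|\gamma_\pm)+\tfrac14\|\Delta_\pm\|^2_{L^2(\hat\gamma)}\Big).$$
The measures $\gamma_\pm$ satisfy (A.1) with $s=t$. By (A.3) and $W_2(\hat\gamma,\gamma)\le W_2(\hat\gamma,\gamma_\pm)+W_2(\gamma,\gamma_\pm)$,
$$\|\Delta_\pm\|^2_{L^2(\hat\gamma)}\le2\|\Delta_\pm\|^2_{L^2(\gamma)}+8L^2t^2\big(\mathrm{KL}(\hat\gamma\|\gamma_\pm)+\mathrm{KL}(\gamma\|\gamma_\pm)\big).$$
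Since $8L^2t^2\le2$, the term $\mathrm{KL}(\hat\gamma\|\gamma_\pm)$ is absorbed. Using (A.8) and $\|\Delta_\pm(u)\|_{\mathbb P}^2\le2\epsilon_\pm^2+2\rho$, we get
$$\mathbb E\log(\hat Z/Z)\le\tfrac12\sum_\pm\Big(\|\Delta_\pm(u)\|^2_{\mathbb P}+\mathbb E\,\mathrm{KL}(\gamma\|\gamma_\pm)\Big)\le\tfrac74(\epsilon_+^2+\epsilon_-^2)+3\rho .$$
By (A.7), $\mathbb E\,\mathrm{KL}(\gamma\|\hat\gamma)\le2(\epsilon_+^2+\epsilon_-^2)+3\rho$. The result follows from (A.6), since $t^{-2}=C_{\rm Thm3}$. ∎

**Proof (of Theorem 4).** Each of the two surrogates uses at most $(J+1)(1+25(d+1)J)$ runs for fitting. Under (M), it uses at most $J\lceil2\kappa^2J\rceil$ more. This proves the bound on the cost.

Put $\epsilon_k=\|(\mathcal G-\ell_k)(u)\|_{\mathbb P}$. By Theorem 3, it suffices to show that
$$\epsilon_1\le C\big(\sqrt{\rho_*}+2^{-J}\sqrt{d+T}\big). \tag{A.9}$$

*Step 1: the regression error.* Let $D(\nu)=\min_{\ell\in\mathcal L}\|\mathcal G-\ell\|_{L^2(\nu)}$, and let $P$ be the orthogonal projection onto affine maps in $L^2(\nu)$. Given $\ell$, the function (4) has mean $P\mathcal G$. Since $\|\mathsf k(\cdot,u)\|^2_{L^2(\nu)}=\mathsf k(u,u)$, its mean square deviation from $P\mathcal G$ is at most $\frac{d+1}n\|\mathcal G-\ell\|^2_{L^2(\nu)}$.

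Projection onto $\mathcal L$ is nonexpansive, and it sends $P\mathcal G$ to the minimizer defining $D(\nu)$. The root mean square errors $x_j$ of the iterates therefore satisfy $x_{j+1}\le D(\nu)+x_j/5$. Hence
$$x_J\le\tfrac54D(\nu)+5^{-J}L\sqrt{\mathbb V_\nu[u]}. \tag{A.10}$$
For $\nu=\nu_k$, the last term is at most $\beta_k$. Here $\beta_k=5^{-J}Ls_k\sqrt d$ if $s_k<\infty$, and $\beta_k=5^{-J}L\sqrt T$ otherwise.

*Step 2: the effect of a biased observation.* Suppose $w_k=w_k^0+e_k$, where $(u,w_k^0)$ has the law of $(u,u+s_k\xi)$. Put $\nu_k^0=\nu_{s_k,w_k^0}$. If $s_k=\infty$, put $e_k=0$ and take $w_k=w_k^0$ to be constant.

The log-density ratio of $\nu_k$ and $\nu_k^0$ has gradient $e_k/s_k^2$. So (A.1) gives $W_2(\nu_k,\nu_k^0)\le|e_k|$, and (A.3) gives $D(\nu_k)\le D(\nu_k^0)+L|e_k|$. By (A.10),
$$F_k:=\big(\mathbb E\|\mathcal G-\ell_k\|^2_{L^2(\nu_k)}\big)^{1/2}\le\tfrac54\sqrt{\rho(s_k)}+\tfrac54L\|e_k\|_{\mathbb P}+\beta_k. \tag{A.11}$$

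Let $\pi_k$ be the actual conditional law of $u$ given $w_k$. The fit uses only $w_k$ and fresh randomness, so $\pi_k$ is also the law of $u$ given $(w_k,\ell_k)$. Put $I_k=\mathbb E\,\mathrm{KL}(\pi_k\|\nu_k)$. Then (A.1) and (A.3) give
$$\epsilon_k\le F_k+L\sqrt{2s_k^2I_k}, \tag{A.12}$$
where the last term is zero if $s_k=\infty$. By the chain rule, $I_k$ is at most the divergence of the law of $(u,w_k)$ from the law of $(u,w_k^0)$.

*Step 3: contraction under (W).* By (5),
$$w_k=u+e_k+s_k\xi,\qquad e_k=A^\dagger(\mathcal G-\ell_{k+1})(u),$$
where $\xi$ is standard Gaussian and independent of $(u,\ell_{k+1})$. Conditioning on these variables and using data processing gives $I_k\le\|e_k\|^2_{\mathbb P}/(2s_k^2)$. Also $\|e_k\|_{\mathbb P}\le\frac{10}9\epsilon_{k+1}$.

Since $\frac94L\cdot\frac{10}9=\frac12$, the bounds (A.11) and (A.12) yield
$$\epsilon_k\le5k(k+1)\sqrt{\rho_*}+\beta_k+\tfrac12\epsilon_{k+1}.$$
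Finally, $\epsilon_{J+1}\le\sqrt T$ by (A.10). Summing the recursion proves (A.9).

*Step 4: the bias under (M).* Fix $k$ with $s_k<\infty$. By construction,
$$y'=\Pi\mathcal G(u)+\sqrt{v_k}\,\Pi A\xi,$$
where $\xi$ is standard Gaussian and independent of $u$ and all earlier stages. Put $x^0=u+\sqrt{v_k}\xi$ and $e_k=x-x^0$, where $x$ is the final iterate.

The noise added to $x$ is independent of $(u,x^0,x)$. Adding it to $x^0$ instead defines $w_k^0$ as in Step 2, and
$$I_k\le\frac{\|e_k\|^2_{\mathbb P}}{2(s_k^2-v_k)}\le\frac{\|e_k\|^2_{\mathbb P}}{s_k^2}. \tag{A.13}$$

Let $g(u)=\mathcal G(u)-Au$ and $R=g(q(x^0))-g(u)$. Then $\Theta(x^0)-y'=\Pi R$. The map $\Theta$ is $\kappa$-Lipschitz and satisfies the monotonicity inequality in (M). So $\Theta=y'$ has a unique solution, which lies within $|R|$ of $x^0$. Each update multiplies the distance to this solution by at most $(1-\kappa^{-2})^{1/2}$. Therefore
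$$\|e_k\|_{\mathbb P}\le2\|R\|_{\mathbb P}+e^{-J}\sqrt{T+v_kd}. \tag{A.14}$$

*Step 5: contraction under (M).* Write $s=s_{k+1}$ and $e=e_{k+1}$, so that $s^2\ge K^2v_k$. Let $\tilde\pi$, $\tilde\nu$ and $\tilde\nu^0$ be the Bayesian updates of $\pi_{k+1}$, $\nu_{k+1}$ and $\nu_{k+1}^0$ by the observation $x^0$.

Given $(w_{k+1},\ell_{k+1},x^0)$, the point $u$ has law $\tilde\pi$ and $q(x^0)$ has law $\tilde\nu$. The chain rule gives $\mathbb E\,\mathrm{KL}(\tilde\pi\|\tilde\nu)\le I_{k+1}$. By (A.1) and (A.13), $\mathbb EW_2^2(\tilde\pi,\tilde\nu)\le2\|e\|^2_{\mathbb P}/K^2$. Centering $g$ at its mean under $\tilde\nu$ and using (A.3), we find
$$\|R\|_{\mathbb P}\le2\big(\mathbb E\,\mathbb V_{\tilde\nu}[g]\big)^{1/2}+\sqrt2L\|e\|_{\mathbb P}/K. \tag{A.15}$$

Let $\ell^0\in\mathcal L$, with slope $A^0$, be the best fit in $L^2(\nu^0_{k+1})$. The Gaussians $\tilde\nu$ and $\tilde\nu^0$ both have covariance $\tilde c^2I$. Their means differ by $\tilde c^2|e|/s^2\le|e|/K^2$. Hence
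$$\mathbb V_{\tilde\nu}[g]^{1/2}\le\|\mathcal G-\ell^0\|_{L^2(\tilde\nu^0)}+L|e|/K^2+\tilde c\,|A-A^0|.$$
The first term has mean square $\rho(s)$, because $\tilde\nu^0$ is the law of $u$ given $(w^0_{k+1},x^0)$. For the last term, $\nu^0_{k+1}$ has covariance $c^2I$, so
$$c\,|A-A^0|\le\|\ell_{k+1}-\ell^0\|_{L^2(\nu^0_{k+1})}\le\|\mathcal G-\ell_{k+1}\|_{L^2(\nu_{k+1})}+L|e|+D(\nu^0_{k+1}).$$
By (A.11), the root mean square of the right-hand side is at most $\frac94\sqrt{\rho(s)}+\frac94L\|e\|_{\mathbb P}+\beta_{k+1}$.

We always have $\tilde c\le c$. If $s=\infty$, then $e=0$. If $s<\infty$, then $s\le\tau$, so $c\ge s/\sqrt2$ and $\tilde c/c\le\sqrt2/K$. In both cases (A.15) gives
$$\|R\|_{\mathbb P}\le7\sqrt{\rho(s)}+2\beta_{k+1}+8L\|e\|_{\mathbb P}/K.$$
Since $K=32L$, (A.14) becomes
$$\|e_k\|_{\mathbb P}\le14\sqrt{\rho(s_{k+1})}+4\beta_{k+1}+e^{-J}\sqrt{T+v_kd}+\tfrac12\|e_{k+1}\|_{\mathbb P}.$$
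This also holds trivially when $s_k=\infty$.

By Proposition 1, $\sqrt{\rho(s_k)}\le2K^2v_k\sqrt{\rho_*}$ for every $k\le J$, whether or not $s_k$ is finite. Also $\sqrt{\rho(s_{J+1})}\le L\sqrt T$. Summing the recursion bounds $\|e_1\|_{\mathbb P}$ by the right-hand side of (A.9), with $C$ polynomial in $\kappa$. Now (A.11)–(A.13) give (A.9). ∎

**Proof (of Corollary 1).** The rescaled forward map $\mathcal G(\sigma\,\cdot)/\sigma$ has the same Jacobians as $\mathcal G$, and its second derivative is multiplied by $\sigma$. The bound follows from Theorem 4 and Proposition 1.

Let $V(t)$ be the minimal mean square error of estimating $\nabla\mathcal G(u)$ from $u+t\xi$. By (A.4), the rescaled problem has $\rho_*\le\sup_{s\ge1}s^{-2}V(\sigma s)$. The function $V$ is bounded. Approximating $\nabla\mathcal G$ in $L^2(\mu_0)$ by a Lipschitz function shows that $V(t)\to0$ as $t\to0$. Hence $\rho_*\to0$. ∎

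**Proof (of Theorem 5).** Below, $c_1,c_2,\dots$ are positive absolute constants.

*Step 1: a random forward map.* Let $m=\lfloor(d/(1+\varrho))^{1/3}/50\rfloor$, which is at least one if $c$ is small. Form $B=\lfloor d/m\rfloor$ disjoint blocks of $m$ coordinates, and put $h=1/(20m)$. Then $Bh^2\ge d/(800m^3)\ge100\varrho$. So we can choose $a\le1/10$ with $Ba^2h^2=\varrho$.

In each block, attach independent fair signs $\omega_j$, $j\in\mathbb Z^m$, to the unit cubes, and define the 1-Lipschitz function
$$\phi(v)=\omega_{\lfloor v\rfloor}\min\{h,\ \min_i\operatorname{dist}(v_i,\mathbb Z)\}.$$
Let $\mathcal G$ be the identity, with $a\phi(v)$ added to the first coordinate of each block $v$. For all signs, (W) holds and $\rho_*\le Ba^2h^2=\varrho$. It suffices to bound the error averaged over the signs.

*Step 2: reduction to one block.* In one block, with $y$ now denoting its data, the posterior is
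$$\mu_\omega(dv)=Z_\omega^{-1}\exp\big(a\phi(v)(y_1-v_1)-\tfrac12a^2\phi(v)^2\big)\gamma(dv),\qquad\gamma=N(y/2,I/2).$$
At each run, reveal the sign of the visited cube in every block. Let $\mathcal F$ be generated by the data, the randomness of the method and the revealed signs.

Given $\mathcal F$, the blocks are independent. In each block, the unrevealed signs have density proportional to $Z_\omega$ with respect to fair signs. The conditional mean of $\mu^y$ is therefore a product measure, with block factors $\bar\mu=\mathbb E[\mu_\omega\mid\mathcal F]$. Among $\mathcal F$-measurable outputs, this mean minimizes the conditional expected divergence. Pinsker's inequality gives
$$\mathbb E\,\mathrm{KL}(\mu^y\|\tilde\mu)\ge2\sum_{\rm blocks}\mathbb E\,d_{\rm TV}(\mu_\omega,\bar\mu)^2. \tag{A.16}$$

*Step 3: the error in one block.* The event $|y_1|\le1$ has probability at least $c_1$. On this event, $c_2\le Z_\omega\le c_2^{-1}$ for all signs. Put
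$$S_0=\{|v_1|\le1\},\qquad S_1=\{2\le v_1<3,\ |\phi(v)|=h\}\setminus\{\text{revealed cubes}\}.$$
Under $\gamma$ the coordinates are independent, with unimodal densities bounded by $\pi^{-1/2}$. Each is within $h$ of an integer with probability at most $4h$. The revealed cubes have total mass at most $N\pi^{-m/2}$. Consequently, if $c$ is small enough, both $S_0$ and $S_1$ have $\gamma$-mass at least $c_3$. On both sets, $d\mu_\omega/d\gamma\ge c_4$ for all signs.

Let $\omega'$ be obtained by flipping all unrevealed signs with $j_1=2$. Then $\log(d\mu_\omega/d\mu_{\omega'})$ is constant on $S_0$, and differs from that constant by at least $2ah$ on $S_1$. Its absolute value is thus at least $ah$ throughout one of the two sets. Hence $d_{\rm TV}(\mu_\omega,\mu_{\omega'})\ge c_5ah$.

The flip preserves the law of fair signs. By the triangle inequality and the bounds on $Z_\omega$, we get $\mathbb E\,d_{\rm TV}(\mu_\omega,\bar\mu)^2\ge c_6a^2h^2$. Inserting this in (A.16) gives the lower bound $2c_6\varrho$. ∎
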